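# Optimal rates in conditional estimation for functional Markov chains with independent scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a functional time series whose Karhunen–Loève scores are independent Markov chains with β-Hölder transition distributions, the eigenfunctions being unknown. Battey and Sancetta (2013) estimate the transition distribution of one score at rate $n^{-\beta/(2\beta+2)}$, and prove consistency for conditional expectations of the curve. We improve both results. For one ergodic score with bounded transition densities we obtain the rate $n^{-\beta/(2\beta+1)}+\delta^\beta$, where $\delta$ is the error of an arbitrary eigenfunction estimator computed from the same sample. No mixing condition is needed. We also bound the error of the original nearest neighbour estimator, and show that an additional term in this bound cannot be removed. For the whole curve we assume exponential tails, geometric mixing of each score, Hölder continuity in the quadratic Wasserstein distance, and eigenvalues $O(s^{-a})$ with $a>7/3$. The minimax rate for the infinite dimensional transition law in integrated Wasserstein distance is then exactly $n^{-\beta/(2\beta+1)}$, for every $\beta\in(0,1]$ and with no condition on eigenvalue spacings.

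*Keywords:* functional time series, Karhunen–Loève expansion, nearest neighbour estimator, minimax rate, Wasserstein distance.

*AMS subject classifications:* primary 62G20, 62M05; secondary 62C20, 62H25.

## 1. Introduction

Curves recorded on consecutive days or years are usually dependent, and a probabilistic forecast of the next curve requires its transition law. Fully nonparametric estimation of this law suffers from the infinite dimension of the conditioning variable. Battey and Sancetta (2013), henceforth BS, avoid the problem by treating the Karhunen–Loève scores as independent Markov chains. They estimate the eigenfunctions and apply a one dimensional nearest neighbour (NN) estimator to each estimated score.

With window width $r$, their Theorem 1 bounds the error for one score by $n^{-1/2}r^{-1}+r^\beta$. The best resulting rate is $n^{-\beta/(2\beta+2)}$. Their Theorem 2 gives consistency for conditional expectations of bounded Lipschitz functions of the curve at a point. It requires a condition on the eigenvalue spacings and states no rate.

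Related work deals with different parts of the problem. Müller and Yao (2008) and Jeon and Van Bever (2022) study additive mean regression on estimated scores, and Mammen, Rothe and Schienle (2012) treat generated covariates in independent samples. Hörmann, Kuenzer and Rice (2021) estimate conditional distributions consistently in functional regression models. Tinio, Alaya and Bouzebda (2025) obtain Wasserstein rates for a scalar response and a dependent functional covariate; these rates involve small ball probabilities. Mas and Roche (2026) obtain minimax rates for mean prediction in the linear functional autoregression.

The closest benchmark for the transition law is due to Park, Moon and Kim (2026). For independent observations with covariate dimension $d_x$ and response dimension $d_y$, their minimax Wasserstein rate is $n^{-\beta/(2\beta+1)}$ when $d_x=d_y=1$. It slows to $n^{-\beta/(\beta d_y+d_x)}$ when $d_y>2$. In fixed dimension, independent components are known to restore one dimensional rates in density estimation (Samarov and Tsybakov, 2004; see also Kubal, Campbell and Robeva, 2024). We know of no corresponding minimax result for a transition law with infinitely many unknown components.

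This paper makes three contributions.

1. For an ergodic score with bounded transition densities, a smoothed NN estimator has error $(nr)^{-1/2}+r^\beta$ whenever the eigenfunction error is $O(r)$. For $\beta=1$ and a root-$n$ eigenfunction estimator, the rate improves from $n^{-1/4}$ to the optimal $n^{-1/3}$.
2. If the density bound is integrable and the eigenfunction error is $o(r)$, the original NN estimator satisfies the same bound plus one explicit term. This term is the cost of using the sample twice, and we show that it is attained in Gaussian examples.
3. Under uniform tail, mixing and Hölder conditions, and eigenvalue decay of order $a>7/3$, the entire transition law can be estimated at the one dimensional minimax rate. There is no logarithmic loss. Eigenvalues may coincide, so the eigenfunctions need not be identifiable.

Section 2 describes the model and Section 3 contains the estimators and theorems. Section 4 concerns the effect of estimating the eigenfunctions. Section 5 discusses the conditions and the limits of the results, and Section 6 gives the proofs.

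## 2. Background

We observe $Y_0,\dots,Y_n$ from a stationary sequence in a real separable Hilbert space $\mathcal H$ with norm $|\cdot|$. The sequence has expansion

$$Y_i=\sum_{s\ge1}Z_{i,s}\varphi_s,\qquad \mathbb EZ_{i,s}=0,\qquad \mathbb EZ_{i,s}^2=\lambda_s .$$

The $\varphi_s$ are unknown and orthonormal, and $\lambda_1\ge\lambda_2\ge\dots>0$ are summable. Let $\mu$ be the law of $Y_0$ and $C_0$ its covariance operator, and write $x_s=\langle x,\varphi_s\rangle$.

**Condition 1.** *The processes $(Z_{i,s})_{i\in\mathbb Z}$, $s\ge1$, are mutually independent stationary ergodic Markov chains.*

We use $P_s(\cdot|u)$ for both the transition law of the $s$th score and its distribution function. The transition law $P(\cdot|x)$ of the curve is then the law of $\sum_sV_s\varphi_s$, where the $V_s\sim P_s(\cdot|x_s)$ are independent.

The Wasserstein distance of order $p$ is denoted by $W_p$. Thus $W_1(Q,Q')$ is the supremum of $\int f\,d(Q-Q')$ over 1-Lipschitz $f$. The standard normal density and distribution function are $\phi$ and $\Phi$, and KL is Kullback–Leibler divergence. The symbol $\lesssim$ hides a constant independent of $n$. Expectations of suprema are outer expectations where necessary.

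## 3. Conditional estimation

We begin with a fixed score $s$.

**Condition 2.** *For some $\beta\in(0,1]$ and $L<\infty$,*
$$\sup_z|P_s(z|u)-P_s(z|u')|\le L|u-u'|^\beta .$$
*Moreover, $P_s(\cdot|u)$ has a density $p_s(\cdot|u)$ bounded by some $\kappa(u)<\infty$.*

**Condition 3.** *The unit vector $\widehat\varphi_s$ is any function of the sample such that $|\widehat\varphi_s-\varphi_s|=O_p(\delta)$, where $\delta=\delta_n\to0$.*

In the notation of BS, $\delta=\Lambda_s^{-1}n^{-\tau}$. We consider estimators of the form

$$\widehat P_s(z|x)=\frac{\sum_{i=1}^nw_i(\widehat\varphi_s)\,1\{\langle\widehat\varphi_s,Y_i\rangle\le z\}}{\sum_{i=1}^nw_i(\widehat\varphi_s)} .$$

The NN estimator of BS has weights

$$w_i(\psi)=1\{|\langle\psi,Y_{i-1}-x\rangle|\le r\}. \tag{3.1}$$

The smoothed estimator has weights

$$w_i(\psi)=\frac1{A_i}\exp\Big\{-\frac{\langle\psi,Y_{i-1}-x\rangle^2}{2r^2A_i^2}\Big\},\qquad A_i^2=1+|Y_{i-1}-x|^2. \tag{3.2}$$

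It uses a wider window for curves far from $x$, whose projections are the most sensitive to an error in $\psi$.

**Theorem 1.** *Suppose Conditions 1–3 hold, $r\to0$ and $nr\to\infty$. Write $\mathcal E_n(x)=\sup_z|\widehat P_s(z|x)-P_s(z|x_s)|$. The following hold for $\mu$-almost all $x$.*

*(i) If $\delta=O(r)$, the weights (3.2) give*
$$\mathcal E_n(x)=O_p\big((nr)^{-1/2}+r^\beta\big).$$
*In particular, $r=\max\{n^{-1/(2\beta+1)},\delta\}$ gives the rate $n^{-\beta/(2\beta+1)}+\delta^\beta$.*

*(ii) Suppose $\delta=o(r)$, $\mathbb E\kappa(Z_{0,s})<\infty$, and $\sum_{j>m}\lambda_j\lesssim m^{1-a}$ for some $a\ge1$, $a\ne2$. Then the weights (3.1) give*
$$\mathcal E_n(x)=O_p\Big((nr)^{-1/2}+r^\beta+\frac{(n\delta)^{2/(2+a)}}{nr}\Big).$$
*The value $a=1$ is always admissible. If $a>2$, the last term can be omitted.*

For the whole curve we need conditions that are uniform in $s$. These replace Conditions 2 and 3. Put $\xi_{i,s}=Z_{i,s}/\sqrt{\lambda_s}$.

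**Condition 4.** *For every $s$:*

*(i) $\lambda_s\le Ks^{-a}$;*

*(ii) $\mathbb E\exp(|\xi_{0,s}|/K)\le K$;*

*(iii) the absolute regularity coefficient of $(\xi_{i,s})_i$ at lag $k$ is at most $Ke^{-k/K}$;*

*(iv) the transition laws of $(\xi_{i,s})_i$ from $u$ and from $u'$ are at $W_2$ distance at most $K(|u-u'|^\beta+|u-u'|)$.*

Let $\mathcal P(\beta,a,K)$ be the class of laws satisfying Conditions 1 and 4. The risk of an estimator of the transition law is

$$\mathcal R(\widehat P)=\mathbb E\int W_1\big(\widehat P(\cdot|x),P(\cdot|x)\big)\,\mu(dx).$$

### 3.1. Summary of the estimation procedure

The procedure uses principal components only to separate the scores into bands of comparable variance. Within a band, the directions are chosen by predictive fit. Set

$$n_0=\lfloor n/5\rfloor,\quad h=n^{-1/(2\beta+1)},\quad \ell=\lceil\log^2n\rceil,\quad \tau_j=K2^{-j},\quad D_j=2^{j/a},$$

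$$J=\lceil(a/2)\log_2n\rceil,\qquad j'=1+\max\{j,\lceil0.3\,a\log_2n\rceil\}.$$

1. **Bands.** Let $C_n=n_0^{-1}\sum_{i=1}^{n_0}Y_i\otimes Y_i$, and let $\widehat\Pi(t)$ project onto its eigenvectors with eigenvalue above $t$. Draw $\vartheta$ uniformly from $[1,2]$ and put $t_j=\vartheta\tau_j$. Define $\widehat\Pi_j=\widehat\Pi(t_j)-\widehat\Pi(t_{j-1})$, and let $E_j$ be the range of $\widehat\Pi(\tau_{j'})$. This space contains the range of $\widehat\Pi_j$. Steps 2–4 are carried out for each $j=1,\dots,J$.

2. **One dimensional estimators.** With independent standard Gaussian vectors $G_i$ in $E_j$, put
$$X_i=\tau_j^{-1/2}\widehat\Pi(\tau_{j'})Y_i+n^{-2}G_i .$$
Partition $\mathbb R$ into two half-lines and intervals of equal length in $[h/2,h]$ covering $[-\ell,\ell)$. Take a minimal $n^{-2}2^{-j/2}$-net of the unit ball of $E_j$. For a net point $\psi$ and $w\in E_j$, select the indices $2n_0<i\le3n_0$ for which $\langle\psi,X_{i-1}\rangle$ lies in the same cell as $\langle\psi,w\rangle$. Let $Q_\psi(\cdot|w)$ be the empirical law of the selected values $\langle\psi,X_i\rangle$, clipped to $[-\ell,\ell]$. If no index is selected, use the point mass at zero.

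3. **Candidates.** Consider all tuples $(\psi_1,\dots,\psi_d)$ of net points with $0\le d\le D_j$ and $|\sum_kv_k\psi_k|\le2|v|$ for all $v\in\mathbb R^d$. Each defines a candidate $Q(\cdot|w)$, the law of $\sum_kV_k\psi_k$ for independent $V_k\sim Q_{\psi_k}(\cdot|w)$. All candidates are supported in the ball of radius $2\ell\sqrt{D_j}$.

4. **Selection.** For each ordered pair of candidates choose $f(w,\cdot)$, 1-Lipschitz and bounded by $2\ell\sqrt{D_j}$, which attains their $W_1$ distance at $w$. A measurable choice exists because the kernels take finitely many values. Let $\mathcal T=\{4n_0,4n_0+2\ell,\dots\}\cap[0,n-1]$. Choose $\widehat Q_j$ to minimise
$$\Gamma_n(Q)=\max_f\Big|\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\Big\{\int f(X_i,y)\,Q(dy|X_i)-f(X_i,\widehat\Pi_jX_{i+1})\Big\}\Big| .$$

5. **Assembly.** Independently over $j$, draw a standard Gaussian $G$ in $E_j$ and then $V_j$ from $\widehat Q_j(\cdot\,|\,\tau_j^{-1/2}\widehat\Pi(\tau_{j'})x+n^{-2}G)$. Define $\widehat P(\cdot|x)$ as the law of $\sum_j\sqrt{\tau_j}V_j$.

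**Theorem 2.** *Let $\beta\in(0,1]$ and $a>7/3$. The estimator above satisfies*
$$\sup_{\mathcal P(\beta,a,K)}\mathcal R(\widehat P)\lesssim n^{-\beta/(2\beta+1)},$$
*with a constant depending only on $\beta$, $a$ and $K$.*

**Remark 1.** Let $\mathcal H=L_2(\mathcal V)$ with $\mathcal V$ compact. An optimal coupling and the Cauchy–Schwarz inequality give
$$\int_{\mathcal V}\sup_g\Big|\int g(y(v))\,(\widehat P-P)(dy|x)\Big|\,dv\le|\mathcal V|^{1/2}W_1\big(\widehat P(\cdot|x),P(\cdot|x)\big),$$
where $g$ ranges over all 1-Lipschitz functions. Theorem 2 therefore gives a rate, in integrated form, for the quantities in Theorem 2 of BS. It also covers every Lipschitz functional of the whole curve.

The matching lower bounds use a classical construction.

**Theorem 3.** *Let $\beta\in(0,1]$ and $a>1$, and let $K$ exceed a sufficiently large absolute constant. The following hold for large $n$, even if the eigenfunctions are known.*

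*(i) $\inf_{\widehat P}\sup_{\mathcal P(\beta,a,K)}\mathcal R(\widehat P)\gtrsim n^{-\beta/(2\beta+1)}$.*

*(ii) Fix $x$. There are two laws in $\mathcal P(\beta,a,K)$, satisfying Condition 2 for $s=1$ with absolute constants, under one of which any given estimator of $P_1(0|x_1)$ has error $\gtrsim n^{-\beta/(2\beta+1)}$ with probability at least $1/4$.*

## 4. Eigenfunction estimation

Condition 3 restricts the size of the eigenfunction error but not its dependence on the data. In infinite dimensions, a small perturbation can move many chosen observations across the edge of the window (3.1). This accounts for the last term in Theorem 1(ii).

**Proposition 1.** *Let the $Y_i$ be i.i.d. Gaussian with $\lambda_j=j^{-a}$, $1<a<2$. Take $s=1$ and fix $x$. Let $r$ and $\delta=o(r)$ be negative powers of $n$ with $nr\to\infty$. Suppose that $\Delta_n=(n\delta)^{2/(2+a)}/(nr)$ is of larger order than $(nr)^{-1/2}+r$. Then there is a $\widehat\varphi_1$ satisfying Condition 3 for which the weights (3.1) give $\mathcal E_n(x)\gtrsim\Delta_n$ with probability tending to one.*

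For example, take $r=n^{-1/3}$ and $\delta=n^{-b}$ with $b>1/3$ in this model. The NN estimator has rate $n^{-1/3}$ for every admissible $\widehat\varphi_1$ if and only if $b\ge(4-a)/6$. The smoothed estimator needs only $b\ge1/3$.

Theorem 2 does not estimate individual eigenfunctions. It uses the following property of the subspaces in Step 1. For a fixed $j\le J$, write $\tau,\tau',D,D'$ for $\tau_j,\tau_{j'},D_j,D_{j'}$. Let $B=\{s:t_j<\lambda_s\le t_{j-1}\}$, and let $\Pi_B$ project onto the corresponding eigenfunctions. Then $|B|\le D$, and $2\tau'\le\tau<\lambda_s\le4\tau$ for $s\in B$. Put

$$v_s=\widehat\Pi(\tau')\varphi_s-\varphi_s,\qquad \alpha^2=\frac1D\sum_{s\in B}|v_s|^2,\qquad \epsilon^2=\frac1{D\tau}\sum_{s\ge1}\lambda_s|(\widehat\Pi_j-\Pi_B)\varphi_s|^2 .$$

**Lemma 1.** *Under the conditions of Theorem 2 there is an event $\Omega$, determined by Step 1, with $\Pr(\Omega^c)\lesssim D'^2/n$. On $\Omega$, $\dim E_j\le2D'$ and $\langle C_0v_s,v_s\rangle\le4\tau'|v_s|^2$ for $s\in B$. Moreover,*
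$$\mathbb E\alpha^21_\Omega\lesssim(D/D')^aD'/n,\qquad \mathbb E\min(1,\epsilon)\lesssim Dn^{-1/2}\log n .$$

## 5. Remarks on conditions and results

### Condition 1

BS state independence of the scores at each time. We assume independence of the score processes, which yields the product form of the transition law on which their method rests. In Theorem 1, ergodicity replaces their polynomial strong mixing condition.

### Conditions 2 and 3

Hölder continuity is required only in the true direction $\varphi_s$, whereas BS require it in all nearby directions. They assume that the transition law is absolutely continuous, and their control of term II also uses a Lipschitz bound in $z$. We make such a bound explicit through $\kappa$. The integrability of $\kappa$ in Theorem 1(ii) is an additional assumption. Theorem 1(i) needs no smoothness of the covariance function and only two moments.

### Condition 4

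The tail and mixing assumptions are stronger than those used by BS for consistency, and Hölder continuity is measured in a different metric. In return, the eigenvalues are subject only to an upper bound. Gaussian AR(1) scores with coefficients bounded away from $\pm1$ satisfy (ii)–(iv). Mixing is required of each score separately. This matters because the curve process is not absolutely regular when all these coefficients equal the same nonzero number.

### Theorem 1

The optimised rate of BS applies when $\delta=o(n^{-1/(2\beta+2)})$. Throughout that range the rate in Theorem 1(i) is strictly faster. It is optimal when $\delta=O(n^{-1/(2\beta+1)})$: the proof is uniform over the laws in Theorem 3(ii), whose transition densities lie between $\phi/2$ and $3\phi/2$, provided Condition 3 holds uniformly.

For root-$n$ eigenfunction estimators this covers $\beta\ge1/2$. For $\beta<1/2$ we obtain $n^{-\beta/2}$ at a fixed $x$, and we do not claim that this is optimal.

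### Theorem 2

Together with Theorem 3(i), this determines the minimax rate for all $\beta\in(0,1]$. The estimator uses $\beta$, $a$ and $K$, and its search over candidates is not computationally efficient. The requirement $a>7/3$ is weaker than the bound $\lambda_s=o(s^{-3})$ used by BS. We do not claim that $7/3$ is the smallest possible value.

## 6. Proofs

We treat one score first, then the whole curve, and then the remaining statements. Lemmas 3–5 are in Section 6.1.

Several devices are borrowed. Gaussian perturbation in PAC-Bayesian bounds appears in Langford and Shawe-Taylor (2002) and Catoni and Giulini (2017). Such bounds were combined with chaining by Audibert and Bousquet (2007), and extended to martingales by Seldin et al. (2012). Step 4 adapts the minimum distance method of Yatracos (1985). Averaging over a spectral threshold goes back to Connes (1976), and Lemma 1 is in the spirit of the relative perturbation bounds of Jirak and Wahl (2020).

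### Convergence of the marginals

**Proof of Theorem 1.** Drop $s$ from $Z_{i,s}$ and $\varphi_s$, and put

$$U_i=Z_{i-1}-x_s,\qquad R_i=Y_i-Z_i\varphi,\qquad F=P_s(\cdot|x_s),\qquad \zeta_i=P_s(Z_i|Z_{i-1}).$$

Let $\mathcal F_i$ be generated by the entire sequence $R$ and by $(Z_j)_{j\le i}$. Then $\zeta_i$ is uniform on $[0,1]$ and independent of $\mathcal F_{i-1}$. Write $e_i(t)=1\{\zeta_i\le t\}-t$, and let $\|\cdot\|$ be the supremum over $t\in[0,1]$.

After multiplying $\delta$ by a large constant, it suffices to work uniformly over $\Psi=\{\psi:|\psi|=1,\ |\psi-\varphi|\le\delta\}$. In both parts, $\delta\le Mr$ for a constant $M$. Constants may depend on $M$, $s$, $x$ and the law of the process.

Define $q(u)=\min\{1,\inf_{0<t\le t_*}(2t)^{-1}P_s([x_s-t,x_s+t]|u)\}$. For almost all $x$ and sufficiently small $t_*>0$,

$$\int|z|\,dF(z)<\infty,\qquad \Pr(|U_1|\le t)\lesssim t\ \text{ for all }t>0,\qquad \mathbb Eq(Z_0)>0. \tag{6.1}$$

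This follows from Fubini's theorem and Lebesgue differentiation. For the last property, $q(Z_0)$ increases to $\min\{1,p_s(x_s|Z_0)\}$ as $t_*\downarrow0$. The stationary density $\mathbb Ep_s(x_s|Z_0)$ is positive for almost all $x$.

*Control over the denominator.* Count the indices with $|U_i|\le r/2$ and $|R_{i-1}|\le T$. The sum of the conditional probabilities of these events given $\mathcal F_{i-2}$ is at least

$$r\Big\{\sum_iq(Z_{i-2})-\sum_i1\{|R_{i-1}|>T\}\Big\}.$$

By the ergodic theorem and Markov's inequality, this exceeds $nr\,\mathbb Eq(Z_0)/2$ with probability arbitrarily close to one when $T$ and $n$ are large. The count minus the sum of conditional probabilities is a martingale with variance $O(nr)$. Each counted index has weight bounded away from zero, uniformly over $\Psi$. For (3.1) this uses $\delta=o(r)$. Hence

$$\sup_{\psi\in\Psi}\Big\{\sum_iw_i(\psi)\Big\}^{-1}=O_p\big((nr)^{-1}\big). \tag{6.2}$$

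*Reduction of the numerator.* For $\psi\in\Psi$, let $\rho=\langle\psi,\varphi\rangle\in[1-\delta^2/2,1]$. We have $\sup_z|F(\rho z)-F(z)|\lesssim\delta$. This follows from the density bound when $|z|\le1/\delta$, and from Markov's inequality otherwise. Since $|\langle\psi,Y_i\rangle-\rho Z_i|\le\delta|R_i|$,

$$|F(\langle\psi,Y_i\rangle)-\zeta_i|\lesssim\min(|U_i|,1)^\beta+\delta(1+|R_i|). \tag{6.3}$$

Let $\bar w_i=\sup_\Psi w_i(\psi)$. In each part we shall choose stationary, $\mathcal F_{i-1}$-measurable variables $H_i\ge1$ such that the right side of (6.3) is $\lesssim r^\beta H_i$ whenever $\bar w_i>0$, and

$$\mathbb E\bar w_iH_i\lesssim r. \tag{6.4}$$

Put $\chi_{ik}=1\{2^k\le H_i<2^{k+1}\}$. When $\chi_{ik}\bar w_i>0$, the indicator $1\{\langle\psi,Y_i\rangle\le z\}$ lies between the two indicators $1\{\zeta_i\le F(z)\pm c2^kr^\beta\}$, for a constant $c$. Therefore

$$\sup_{\psi,z}\Big|\sum_iw_i(\psi)\big[1\{\langle\psi,Y_i\rangle\le z\}-F(z)\big]\Big|\lesssim\sum_{k\ge0}\sup_\psi\Big\|\sum_i\chi_{ik}w_i(\psi)e_i\Big\|+r^\beta\sum_i\bar w_iH_i=:\mathrm I+\mathrm{II}.$$

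By (6.4), $\mathbb E\,\mathrm{II}\lesssim nr^{1+\beta}$.

*Control over I in part (i).* Take $H_i=1+|R_i|+\min(|U_i|,1)/r$, which gives the required bound on (6.3). The variable $B_i=(A_i^2-U_i^2)^{1/2}\ge1$ depends only on $R_{i-1}$. We have $|\langle\psi,Y_{i-1}-x\rangle-U_i|\le MrA_i$. Separating the cases $|U_i|\le B_i$ and $|U_i|>B_i$ gives

$$\bar w_i\lesssim A_i^{-1}e^{-U_i^2/(4r^2A_i^2)}\le B_i^{-1}e^{-U_i^2/(8r^2B_i^2)}+e^{-1/(8r^2)} .$$

By (6.1), $\mathbb Ee^{-U_i^2/v^2}\lesssim v$ for all $v>0$. Using $ye^{-y^2/8}\lesssim e^{-y^2/16}$, we obtain $\mathbb E(\bar w_iH_i|R)\lesssim r(1+|R_i|+B_i)$. This proves (6.4).

Condition on $R$. All the vectors $Y_{i-1}-x$ then lie in the fixed finite dimensional span of $\varphi,x,R_0,\dots,R_n$, and we may project $\psi$ onto this span. A Gaussian integral there gives

$$w_i(\psi)=\int\exp\{-\langle\theta,Y_{i-1}-x\rangle^2/(2r^2)\}\,N(\psi,r^2I)(d\theta).$$

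The divergence of $N(\psi,r^2I)$ from $N(\varphi,r^2I)$ is at most $M^2/2$. By Lemma 3(a), Jensen's inequality and (6.4), the $k$th term of I has expectation $\lesssim(nr2^{-k})^{1/2}$. Thus $\mathbb E\,\mathrm I\lesssim\sqrt{nr}$, and (6.2) proves (i).

*Control over I in part (ii).* Take $H_i=1+|R_{i-1}|+|R_i|$ and $V_i=\varphi+R_{i-1}$. Write $\psi=\rho\varphi+\psi^\perp$. The inequality $\langle\psi,Y_{i-1}-x\rangle\le\pm r$ is equivalent to $U_i\le\pm r+\langle\eta_\pm,V_i\rangle$, where

$$\rho\,\eta_\pm=\{\pm r(1-\rho)+\langle\psi^\perp,x\rangle\}\varphi-\psi^\perp,\qquad|\eta_\pm|\lesssim\delta .$$

In particular $|U_i|\lesssim rH_i$ when $\bar w_i>0$. This gives the required bound on (6.3). It also gives (6.4), since $H_i$ is independent of $U_i$ and $\mathbb EH_i^2<\infty$.

The quantity $w_i(\psi)-w_i(\varphi)$ is a difference of two half-space increments of the form in Lemma 4, and $\mathbb E\chi_{ik}\lesssim4^{-k}$. Apply Lemma 4 to these increments, and Lemma 3(a) with a point mass to $w_i(\varphi)$. The $k$th term of I has expectation

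$$\lesssim(nr2^{-k})^{1/2}+1+(n\delta2^{-k})^{1/2}+(n\delta2^{-k})^{2/(2+a)} .$$

Sum this over $2^k\le nr$. The remaining terms total at most $\sum_i\bar w_i1\{H_i>nr\}$, whose expectation is $O(1)$ by (6.4). Hence $\mathbb E\,\mathrm I\lesssim\sqrt{nr}+(n\delta)^{2/(2+a)}$, and (6.2) proves (ii). □

### Convergence of the transition law of the curve

In this part constants depend only on $\beta,a,K$, and $n$ is large. Fix $j$ and condition on Step 1. Put $z_{i,s}=Z_{i,s}/\sqrt\tau$ and $Y_i^*=\sum_{s\in B}z_{i,s}\varphi_s$. Let $P_s^*$ be the transition law of $z_{\cdot,s}$, and let $P^*(\cdot|Y_0)$ be the conditional law of $Y_1^*$. For $s\in B$, the $z_{\cdot,s}$ satisfy Condition 4(ii)–(iv) with modified constants.

Let $(Y_\circ,X_\circ)$ be a fresh stationary copy of $(Y_i,X_i)$, and write $\mathbb E_\circ$ for expectation over it. Define

$$\mathcal L(Q)=\mathbb E_\circ W_1\big(Q(\cdot|X_\circ),P^*(\cdot|Y_\circ)\big).$$

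Every candidate satisfies

$$\mathcal L(Q)\lesssim\ell\sqrt D. \tag{6.5}$$

By Lemma 5 and (6.5), at a cost $O(n^{-8})$ in expected loss we may make two assumptions. Given Step 1, the observations in Step 2 form a stationary trajectory. The pairs in Step 4 are stationary pairs, independent of that trajectory and of each other.

**Lemma 2.** *Let $s\in B$, let $\psi$ be a net point, and suppose $\gamma^2=\mathbb E(\langle\psi,X_\circ\rangle-z_{\circ,s})^2\lesssim1$. There are random laws $Q',Q''$ on $\mathbb R$ such that*
$$\mathbb EW_2^2\big(Q_\psi(\cdot|X_\circ),Q'\big)+\mathbb EW_2^2\big(Q'',P_s^*(\cdot|z_{\circ,s})\big)\lesssim h^{2\beta}+\gamma^{2\beta},\qquad \mathbb EW_1(Q',Q'')\lesssim h^\beta .$$

**Proof.** Write $z_i=z_{i,s}$ and $\hat z_i=\langle\psi,X_i\rangle$. The variable $\hat z_i$ has bounded variance and is a linear combination of independent, centred, uniformly subexponential variables. By Bernstein's inequality it has uniformly exponential tails.

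For a cell $I$, let $p_I=\Pr(\hat z_\circ\in I)$, and let $N_I$ count the training indices with $\hat z_{i-1}\in I$. Lemma 5 gives $\operatorname{Var}N_I\lesssim\ell np_I+n^{-8}$. By Chebyshev's inequality,

$$p_I\Pr(N_I<n_0p_I/2)\lesssim\min\{p_I,\ \ell/n+n^{-10}/p_I\}\lesssim\ell/n .$$

Let $\mathcal B$ be the event that the cell $I$ of $\hat z_\circ$ is unbounded or has $N_I<n_0p_I/2$. There are $O(\ell/h)$ cells, so $\Pr(\mathcal B)\lesssim\ell^2/(nh)=\ell^2h^{2\beta}$.

On $\mathcal B$, take $Q'=Q_\psi(\cdot|X_\circ)$ and $Q''=P_s^*(\cdot|z_\circ)$. This event contributes at most $2\ell\Pr(\mathcal B)+\mathbb E(|z_1|-\ell)_+\lesssim h^\beta$ to $\mathbb EW_1(Q',Q'')$.

Off $\mathcal B$, let $Q'$ be the empirical law of the true values $z_i$ over the selected indices. Let $Q''$ be the average of $P_s^*(\cdot|z_{i-1})$ over the same indices. When we integrate over $\hat z_\circ$, each training index receives weight at most $2/n_0$, because $p_I/N_I\le2/n_0$.

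Pairing the clipped $\hat z_i$ with $z_i$ bounds the first $W_2^2$ term by a multiple of $\gamma^2+n^{-10}$. For the second, use convexity of $W_2^2$, Condition 4(iv) and

$$|z_{i-1}-z_\circ|\le h+|\hat z_{i-1}-z_{i-1}|+|\hat z_\circ-z_\circ| .$$

Jensen's inequality then gives a bound of order $h^{2\beta}+\gamma^{2\beta}$.

Finally, off $\mathcal B$ we have $W_1(Q',Q'')=N_I^{-1}\int|M_I(y)|\,dy$, where

$$M_I(y)=\sum_i1\{\hat z_{i-1}\in I\}\big[1\{z_i\le y\}-P_s^*(y|z_{i-1})\big].$$

This is a martingale sum, so $\mathbb EM_I(y)^2\le n_0\Pr(\hat z_0\in I,|z_1|\ge|y|)$. Let $u_I$ be the midpoint of $I$. Cauchy–Schwarz with weights $(1+u_I^2)^{-1}(1+y^2)^{-1}$ bounds the contribution of $\mathcal B^c$ by

$$\frac2{\sqrt{n_0}}\sum_{I\text{ bounded}}\int\Pr(\hat z_0\in I,|z_1|\ge|y|)^{1/2}dy\lesssim\frac{\{\mathbb E(1+\hat z_0^2)(1+|z_1|^3)\}^{1/2}}{\sqrt{nh}}\lesssim h^\beta.\qquad\square$$

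**Proof of Theorem 2.** We work on the event $\Omega$ of Lemma 1 until the last step.

*A good candidate.* For $s\in B$, let $\psi_s$ be a net point nearest to $\widehat\Pi(\tau')\varphi_s$. This tuple is admissible, since $|\sum_sc_s\psi_s|\le(1+n^{-2}\sqrt D)|c|$ for $c\in\mathbb R^B$. Call the resulting candidate $Q^*$. By Lemma 1 and $\tau'/\tau=(D/D')^a$, the score errors satisfy

$$\gamma_s^2\lesssim(D/D')^a|v_s|^2+n^{-4}\lesssim1 .$$

For product laws on Euclidean space, $W_1$ is bounded by the sum of the marginal $W_1$ distances. It is also bounded by the square root of the sum of the squared marginal $W_2$ distances. Apply the first bound between the products of the $Q'$ and of the $Q''$ in Lemma 2. Apply the second bound to the other two comparisons.

The map $c\mapsto\sum_sc_s\psi_s$ is 2-Lipschitz. Replacing $\psi_s$ by $\varphi_s$ in $\sum_sz_{1,s}\psi_s$ costs $\lesssim\sqrt D(\alpha+n^{-2})$ in mean norm. Since $\sum_s\gamma_s^{2\beta}\le D^{1-\beta}(\sum_s\gamma_s^2)^\beta$, we obtain, given Step 1,

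$$\mathbb E\mathcal L(Q^*)\lesssim Dh^\beta+\sqrt D\,\big[\{(D/D')^{a/2}\alpha\}^\beta+\alpha\big]. \tag{6.6}$$

*Control over the selection.* Condition also on Step 2. Define $\Gamma(Q)$ like $\Gamma_n(Q)$, with the average over $\mathcal T$ replaced by its expectation. The logarithm of the number of pairs $(Q,f)$ is $\lesssim DD'\log n$, and $|\mathcal T|\gtrsim n/\ell$. Hoeffding's maximal inequality shows that $S=\max_Q|\Gamma_n(Q)-\Gamma(Q)|$ satisfies

$$\mathbb ES\lesssim\ell^2\sqrt D\,\sqrt{DD'/n}. \tag{6.7}$$

For a fresh observation, $\mathbb E|\widehat\Pi_jX_\circ-Y_\circ^*|\le\sqrt D\epsilon+n^{-1}$. As each $f(w,\cdot)$ is 1-Lipschitz, $\Gamma(Q^*)\le\mathcal L(Q^*)+\sqrt D\epsilon+n^{-1}$. The function $f$ attached to the pair $(\widehat Q_j,Q^*)$ gives

$$\mathbb E_\circ W_1\big(\widehat Q_j(\cdot|X_\circ),Q^*(\cdot|X_\circ)\big)\le\Gamma(\widehat Q_j)+\Gamma(Q^*)\le2\Gamma(Q^*)+2S .$$

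Consequently,

$$\mathcal L(\widehat Q_j)\le3\mathcal L(Q^*)+2\sqrt D\epsilon+2n^{-1}+2S. \tag{6.8}$$

*Summation over the bands.* Use (6.6)–(6.8) on $\Omega\cap\{\epsilon\le1\}$ and (6.5) elsewhere. Lemma 1 and $\tau=KD^{-a}$ give

$$\sqrt\tau\,\mathbb E\mathcal L(\widehat Q_j)\lesssim D^{1-a/2}h^\beta+\ell^2D^{-(a-1)/2}\Big[\sqrt{DD'/n}+\big\{(D/D')^a\sqrt{D'/n}\big\}^\beta+D'^2/n\Big]. \tag{6.9}$$

The distance $W_1$ is convex under mixing and subadditive under convolution. Hence $\mathcal R(\widehat P)$ is at most the sum over $j$ of the left side of (6.9), plus

$$\Big(\sum_{\lambda_s\le t_J}\lambda_s\Big)^{1/2}\le\Big(\sum_s\min\{2\tau_J,Ks^{-a}\}\Big)^{1/2}\lesssim n^{-(a-1)/4}=o(n^{-1/3}).$$

The first terms in (6.9) sum to $O(h^\beta)$ because $a>2$.

For the others, recall that $D'\asymp\max(D,n^{0.3})$ and $1\le D\lesssim n^{1/2}$. On either side of $n^{0.3}$, each of the three terms is of the order of a power of $D$ times a power of $n$. It therefore suffices to check the endpoints. Including the factor $D^{-(a-1)/2}$ and using $a>7/3$, the orders are at most as follows.

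| $D$ | first term | second term | third term |
|---|---|---|---|
| $1$ | $n^{-0.35}$ | $n^{-\beta}$ | $n^{-0.4}$ |
| $n^{0.3}$ | $n^{-0.4}$ | $n^{-0.2-0.35\beta}$ | $n^{-0.6}$ |
| $n^{1/2}$ | $n^{-(a-1)/4}$ | $n^{-(a-1)/4}$ | $n^{-(a-1)/4}$ |

Every entry is smaller than $n^{-\beta/(2\beta+1)}$ by a positive power of $n$. Indeed, $\beta/(2\beta+1)$ is at most $1/3$ and is less than $\beta$, while

$$(0.2+0.35\beta)(2\beta+1)-\beta=0.7\beta^2-0.25\beta+0.2>0 .$$

The factor $J\ell^2$ is therefore absorbed. □

### Properties of the estimated subspaces

**Proof of Lemma 1.** We may restrict all operators to the closed span of the $\varphi_s$. Put $\Delta=C_n-C_0$. Davydov's inequality bounds a covariance by a constant times the product of the $L_4$ norms and the square root of the mixing coefficient (Rio, 2017). Applied to the products $\xi_{i,s}\xi_{i,l}$, it gives

$$\mathbb E\langle\Delta\varphi_s,\varphi_l\rangle^2\lesssim\lambda_s\lambda_l/n .$$

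For $k\ge0$ let $T_k=(C_0+\tau_k)^{-1/2}$ and $\Omega_k=\{\|T_k\Delta T_k\|_{\rm op}\le1/2\}$. We have $\sum_s\min(1,\lambda_s/\tau_k)\lesssim D_k$. Summing the preceding bound, and dominating the operator norm by the Hilbert–Schmidt norm, gives

$$\Pr(\Omega_k^c)\lesssim D_k^2/n,\qquad \mathbb E|T_k\Delta\varphi_s|^2\lesssim\lambda_sD_k/n. \tag{6.10}$$

On $\Omega_k$,

$$\tfrac12(C_0+\tau_k)\le C_n+\tau_k\le\tfrac32(C_0+\tau_k). \tag{6.11}$$

Let $t\in[\tau_k,2\tau_k]$, and let $\Pi(t)$ be the population version of $\widehat\Pi(t)$. Up to sign, $(\widehat\Pi(t)-\Pi(t))\varphi_s$ is the projection of $\varphi_s$ onto the part of the spectrum of $C_n$ that $t$ separates from $\lambda_s$. The function $y\mapsto(y-\lambda_s)^2/(y+\tau_k)$ is convex with minimum at $\lambda_s$. On that part of the spectrum it is therefore at least $(t-\lambda_s)^2/(3\tau_k)$. Since $(C_n-\lambda_s)\varphi_s=\Delta\varphi_s$, on $\Omega_k$ we obtain

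$$|(\widehat\Pi(t)-\Pi(t))\varphi_s|^2\le\frac{3\tau_k|(C_n+\tau_k)^{-1/2}\Delta\varphi_s|^2}{(t-\lambda_s)^2}\le\frac{6\tau_k|T_k\Delta\varphi_s|^2}{(t-\lambda_s)^2}. \tag{6.12}$$

Take $\Omega=\Omega_{j'}$. By (6.11) and the min–max principle, $\dim E_j\le\#\{s:\lambda_s>\tau'/3\}\le2D'$. The vector $v_s$ is orthogonal to $E_j$, so

$$\langle C_0v_s,v_s\rangle\le2\langle(C_n+\tau')v_s,v_s\rangle\le4\tau'|v_s|^2 .$$

For $\lambda_s>\tau$, (6.10) and (6.12) with $t=\tau'$ give $\mathbb E|v_s|^21_\Omega\lesssim\tau'D'/(n\tau)$. Since $B$ depends only on $\vartheta$, this proves the bound for $\alpha$.

For $\epsilon$, the triangle inequality lets us treat the thresholds $t_k$, $k\in\{j-1,j\}$, separately. Given $\vartheta$, the squared contribution of $t_k$ on $\Omega_k$ has expectation $\lesssim n^{-1}\sum_s\lambda_s^2/(t_k-\lambda_s)^2$. Hence

$$\mathbb E\min(1,\epsilon)\lesssim\frac{D^2}n+\sum_{k=j-1}^j\sum_s\mathbb E\min\Big\{1,\frac{\lambda_s}{\sqrt n\,|\vartheta\tau_k-\lambda_s|}\Big\}.$$

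Each expectation on the right is $\lesssim n^{-1/2}\log n\cdot\min(1,\lambda_s/\tau_k)$. This follows by integrating over $\vartheta$ when $\lambda_s/\tau_k\in[1/2,4]$, and is immediate otherwise. Summing over $s$ and using $D\lesssim\sqrt n$ completes the proof. □

### Lower bounds

**Proof of Theorem 3.** Let $\lambda_s=s^{-a}$, and let all scores except the first be i.i.d. Gaussian in time. In this proof put $1/h=\lceil n^{1/(2\beta+1)}\rceil$ and $b(t)=\sin(2\pi t)1_{[0,1]}(t)$. For signs $\sigma_k$ and a small $c\le1/2$, give the first score the transition density

$$p_\sigma(z|u)=\phi(z)\{1+t_\sigma(u)\operatorname{sgn}z\},\qquad t_\sigma(u)=ch^\beta\sum_{k=0}^{1/h-1}\sigma_k\,b(\Phi(u)/h-k).$$

The standard normal law is invariant because $\int t_\sigma\phi=0$. The bound $p_\sigma\ge\phi/2$ gives mixing coefficients at most $2^{-k}$. The function $t_\sigma$ is $\beta$-Hölder with an absolute constant.

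For $|t|\le1/2$, the derivative in $t$ of any quantile of $\phi(1+t\operatorname{sgn})$ is bounded by $2\sup_z\Phi(-|z|)/\phi(z)<\infty$. Thus Conditions 1, 2 and 4 hold.

Changing one sign gives a Kullback–Leibler divergence $\lesssim c^2nh^{2\beta+1}\le c^2$ between the laws of the sample. For small $c$, their total variation distance is at most $1/2$. The distance $W_1$ dominates the difference between the conditional means of the first score. Integrated over the affected cell, this difference is $\gtrsim h^{\beta+1}$. Assouad's lemma (Tsybakov, 2009) adds the contributions of the $1/h$ cells and proves (i).

For (ii), use $t_\pm(u)=\pm ch^\beta\, b(\{\Phi(u)-\Phi(x_1)\}/h+1/4)$. The same total variation bound holds, and the two values of $P_1(0|x_1)$ differ by $ch^\beta$. □

**Proof of Proposition 1.** We use the notation from the proof of Theorem 1. Let $m=\lfloor(n\delta)^{2/(2+a)}\rfloor$ and $\gamma=c_0m/n$, where $c_0$ is a large constant. The assumptions give $m\gg\sqrt{nr}$ and $r^2\ll\gamma\ll r$.

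Consider the positive multiples $j<n$ of three such that

$$Z_j-x_1\in(r+\gamma,r+2\gamma],\qquad|Z_{j-1}-x_1|>1,\qquad Z_{j+1}<-1 .$$

Their number is binomial with mean at least $2m$. With probability tending to one we can therefore let $\mathcal J$ consist of the first $m$ of them.

Write $g=\sum_{l=2}^{2m+2}\lambda_l^{-1/2}y_l\varphi_l$, with $y$ in a fixed $2m$-dimensional subspace on which $\langle g,x\rangle=0$. The equations $\langle g,R_j\rangle=-3\gamma$, $j\in\mathcal J$, form a linear system with a standard Gaussian $m\times2m$ matrix. Its least singular value is $\gtrsim\sqrt m$ with probability tending to one (Davidson and Szarek, 2001). The solution of least norm then has $|y|\lesssim\gamma$, so $|g|\lesssim\gamma m^{a/2}\lesssim\delta$.

Define

$$\psi_\pm=\frac{\varphi\pm g}{\sqrt{1+|g|^2}},\qquad T_\pm=\sum_iw_i(\psi_\pm)\big[1\{\langle\psi_\pm,Y_i\rangle\le0\}-\tfrac12\big].$$

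For $j\in\mathcal J$ we have $w_{j+1}(\psi_+)=1$ and $w_{j+1}(\psi_-)=0$. Also $\delta\max_{i\le n}|R_i|\to0$ in probability. Hence, with probability tending to one, $w_j(\psi_\pm)=0$ and $\langle\psi_+,Y_{j+1}\rangle\le0$ for all $j\in\mathcal J$. These indices contribute exactly $m/2$ to $T_+-T_-$.

Condition on $Z$ and $(R_j)_{j\in\mathcal J}$. The other $R_i$ are independent and symmetric, so the remaining terms of $T_+-T_-$ are centred and 1-dependent. The weights are bounded by indicators $1\{|U_i|\le c_1r(1+|R_{i-1}|)\}$, which unconditionally are i.i.d. with mean $O(r)$. Thus the remaining terms sum to $O_p(\sqrt{nr})$, and both denominators are $\lesssim nr$ with probability tending to one.

Let $\widehat\varphi_1$ be whichever of $\psi_\pm$ has the larger $|T_\pm|$, or $\varphi_1$ if the construction fails. Its error at $z=0$ is $\gtrsim m/(nr)$ with probability tending to one. □

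### 6.1. Supplementary lemmata

Lemmas 3 and 4 use the notation from the proof of Theorem 1. Lemma 3 also holds conditionally on $R$.

**Lemma 3.** *Let $f_i(\theta)\in[-1,1]$ be jointly measurable and $\mathcal F_{i-1}$-measurable. Let $\nu$ range over a family of laws for $\theta$ with $\mathrm{KL}(\nu,\nu_0)\le m$, where $\nu_0$ is fixed and $m\ge1$. Put $N=\sup_\nu\sum_i\nu|f_i|$. Then, with absolute constants,*

*(a) $\mathbb E\sup_\nu\|\sum_i(\nu f_i)e_i\|\lesssim(m\,\mathbb EN)^{1/2}$;*

*(b) $\mathbb EN\lesssim m+\mathbb E\sup_\nu\sum_i\nu\,\mathbb E(|f_i|\mid\mathcal F_{i-2})$.*

**Proof.** We use the variational inequality $\nu g\le\mathrm{KL}(\nu,\nu_0)+\log\nu_0e^g$.

For (a), separate positive and negative parts and add a uniform coordinate to $\theta$. This reduces the problem to $f_i\in\{0,1\}$. For fixed $\theta$, the selection of indices is predictable. The selected $\zeta_i$, continued by fresh uniform variables after time $n$, are therefore i.i.d. uniform. Let $S_k$ be the norm of the sum of the first $k$ corresponding functions $e_i$, and let $N_\theta=\sum_if_i(\theta)$.

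The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(S_k>t)\le2e^{-2t^2/k}$ (Massart, 1990). It gives $\mathbb Ee^{S_k^2/k}\le3$, and hence $\mathbb Ee^{\lambda S_k}\le3e^{\lambda^2k/4}$ for $\lambda>0$. Since $S_k$ is a submartingale, Doob's $L_2$ inequality gives $\mathbb E\max_{l\le k}e^{\lambda S_l}\le12e^{\lambda^2k/4}$. Splitting according to the integer part of $\lambda^2N_\theta$,

$$\mathbb E\exp(\lambda S_{N_\theta}-\lambda^2N_\theta)\le12\sum_{l\ge0}e^{-l+(l+1)/4}<30 .$$

The variational inequality and Jensen's inequality bound the left side of (a) by $\lambda\mathbb EN+(m+\log30)/\lambda$. Optimising over $\lambda$ proves (a).

For (b), the variable $\exp\{\sum_i|f_i|-(e-1)\sum_i\mathbb E(|f_i|\mid\mathcal F_{i-2})\}$ has expectation at most one for each $\theta$. Apply the variational inequality again. □

**Lemma 4.** *Assume the conditions of Theorem 1(ii). For fixed $t$, let $J_i(\eta)=1\{U_i\le t+\langle\eta,V_i\rangle\}$, or the same with strict inequality. Let $\chi_i\in\{0,1\}$ be functions of $R$ with $\mathbb E\chi_i\le p^2$, and put $\Lambda=ndp$ for $d>0$. Then*
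$$\mathbb E\sup_{|\eta|\le d}\Big\|\sum_i\chi_i\{J_i(\eta)-J_i(0)\}e_i\Big\|\lesssim1+\Lambda^{1/2}+\Lambda^{2/(2+a)} .$$

**Proof.** Let $m_*$ be the least power of two that is at least $\max\{1,\Lambda^{2/(2+a)}\}$. Given $R$, work in the finite dimensional span of $V_1,\dots,V_n,\varphi_1,\dots,\varphi_{m_*}$. For $m=1,2,4,\dots,m_*$, put

$$\Sigma_m=\frac{d^2}m\Big[I-\sum_{j\le m}\{1-(j/m)^a\}\,\varphi_j\otimes\varphi_j\Big],\qquad\nu_{m,\eta}=N(\eta,\Sigma_m).$$

The divergence of $\nu_{m,\eta}$ from $N(0,d^2I/m)$ is at most

$$\frac m2+\frac a2\sum_{j\le m}\log\frac mj\le\frac{(a+1)m}2 .$$

Summation over dyadic ranges gives $\sum_{j\le m}j^a\lambda_j\lesssim m$. Together with the tail bound on the eigenvalues, this yields $\mathbb E\langle\Sigma_mV_i,V_i\rangle\lesssim d^2m^{-a}$. The density bound gives

$$\mathbb E\big(|J_i(\theta)-J_i(\theta')|\mid\mathcal F_{i-2}\big)\le\kappa(Z_{i-2})\,|\langle\theta-\theta',V_i\rangle| .$$

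Apply Lemma 3(b) to pairs $(\theta,\theta')$, using product measures. By independence of $Z$ and $R$ and the Cauchy–Schwarz inequality, for $m'\in\{m,2m\}$ with $m'\le m_*$,

$$\mathbb E\sup_\eta\sum_i\chi_i\,(\nu_{m,\eta}\otimes\nu_{m',\eta})|J_i(\theta)-J_i(\theta')|\lesssim m+\Lambda m^{-a/2}. \tag{6.13}$$

Now decompose

$$J_i(\eta)-J_i(0)=\{\nu_{1,\eta}J_i-J_i(0)\}+\sum_{m<m_*}(\nu_{2m,\eta}-\nu_{m,\eta})J_i+\{J_i(\eta)-\nu_{m_*,\eta}J_i\}.$$

Since $\nu_{1,\eta}|\langle\theta,V_i\rangle|\le2d|V_i|$, the two parts of Lemma 3 bound the contribution of the first term by a multiple of $1+\Lambda^{1/2}$. By Lemma 3(a) and (6.13), the middle term at level $m$ contributes $\lesssim m+\Lambda^{1/2}m^{1/2-a/4}$.

For the last term, let $q=|J_i(\eta)-\nu_{m_*,\eta}J_i|$. Gaussian symmetry gives $q\le1/2$, so $q\le2q(1-q)$. The latter is the probability that two independent draws from $\nu_{m_*,\eta}$ give different values of $J_i$. By (6.13), the last term contributes $\lesssim m_*+\Lambda m_*^{-a/2}\lesssim m_*$.

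Since $a\ne2$, the geometric sum over $m$ is $\lesssim\Lambda^{1/2}+m_*$, which proves the lemma. □

**Lemma 5.** *Assume Conditions 1 and 4, and fix $j\le J$. The joint law of Step 1 and the $X_i$ used in Steps 2 and 4 is within $O(n^{-9})$ in total variation of the following law: given Step 1, the stretch in Step 2 and the pairs in Step 4 are built from independent stationary trajectories. Also, for a fixed projection and a stationary trajectory, indicators of events determined by $X_0$ and by $X_k$ have covariance $O(n^{-10})$ when $k\ge\ell$.*

**Proof.** Berbee's (1979) lemma provides a copy of a random element that is independent of a given $\sigma$-field. The copy differs from the original with probability equal to their absolute regularity coefficient.

Apply it independently to each score, with the past up to time $t$ and the future from time $t+\ell$. We obtain a stationary trajectory $Y'$ independent of that past. By Cauchy–Schwarz and the uniform fourth moments, $\mathbb E|Y_i-Y_i'|^2\lesssim e^{-\ell/(2K)}$ for $i\ge t+\ell$.

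Two Gaussian laws with covariance $n^{-4}I$ and means differing by $v$ are at total variation distance at most $n^2|v|$. Replacing $Y$ by $Y'$ in at most $n$ future values $X_i$ therefore changes their joint law with the past by

$$\lesssim n^3\tau_j^{-1/2}e^{-\ell/(4K)}=O(n^{-10}).$$

This holds for any projection determined by the past, and it proves the covariance bound. The stretches and pairs in question are separated by at least $\ell$ time steps. At most $n$ successive replacements prove the first statement. □
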